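# A Short Proof of Multiplicativity for Completely Bounded Schatten Co-Quasi-Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kochanowski, Fawzi and Rouzé proved that the completely bounded $q\to p$ co-quasi-norm of completely positive maps between matrix algebras is super-multiplicative when $q\ge p>0$ and $\frac1p-\frac1q\le1$. We give a short proof on this whole range, for every admissible index on the reference system, and show that equality holds. The proof rests on Hölder's inequality, one use of the three-lines theorem and one first-order optimality condition. It needs no minimax theorem, no concavity or convexity theorem for trace functionals, and no operator space theory. Its central step is a normal form for the underlying 2-indexed Schatten quasi-norms. For indices whose reciprocals differ by at most one, this normal form also yields their relational consistency, their quasi-triangle inequality, and their values on block-diagonal operators and tensor products.

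## 1 Introduction

Pisier's 2-indexed Schatten norms [12] are matrix versions of the mixed norms $\ell_q[\ell_p]$ for $q,p\ge1$. Devetak, Junge, King and Ruskai [7] used them to prove multiplicativity of completely bounded norms of quantum channels. This gave additivity of the completely bounded minimum output Rényi entropy for orders above one.

Orders below one call for quasi-norms. Kochanowski, Fawzi and Rouzé [9] extended Pisier's norms to all positive indices with $|\frac1q-\frac1p|\le1$ and proved that the resulting completely bounded co-quasi-norms are super-multiplicative. Their theorem makes complete reverse hypercontractivity tensorize, and it extends the additivity just mentioned to orders in $[\frac12,1)$.

The proof in [9] has two long parts. The first is a formula for changing the outer index, called relational consistency. It is proved by treating six orderings of three indices, with four minimax exchanges that rely on Zhang's convexity and concavity theorems [15]. The second is a non-commutative Minkowski inequality. Two further minimax exchanges reduce it to Pisier's inequality for operator spaces. This suggests the following question.

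> *Can the optimizers be identified directly, so that no infimum has to be exchanged with a supremum?*

We show that they can. The optimizers are powers of marginals. One inequality for a product of three states certifies their optimality, and the same inequality gives the Minkowski inequality.

### 1.1 The Commutative Picture

Let $(w_{ij})$ be an array with non-zero entries and $\sum_{ij}|w_{ij}|^t=1$, and let $\mu_i=\sum_j|w_{ij}|^t$ be its marginal. The array
$$x_{ij}=\mu_i^{\frac1q-\frac1t}\,w_{ij}$$
has rows of $\ell_t$-norm $\mu_i^{1/q}$, so it is a unit vector of $\ell_q[\ell_t]$. Every unit vector with non-zero entries arises in this way. Changing the outer index $q$ therefore amounts to changing the power of $\mu$.

Our proof transfers this description to matrices. It needs a matrix version of one more classical fact: if $\sigma(e,y)$ and $\rho(e,x)$ are strictly positive probability distributions, then so is $\sigma(e,y)\sigma(e)^{-1}\rho(e,x)$. That version is Lemma 3.2.

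### 1.2 Main Results

All Hilbert spaces are finite dimensional. Two indices $q,p\in(0,\infty]$ are *compatible* if $|\frac1q-\frac1p|\le1$. The following definitions are those of [9].

**Definition 1.** Let $q,p$ be compatible and $\frac1r=|\frac1q-\frac1p|$. For an operator $X$ on $\mathcal H_1\otimes\mathcal H_2$, set
$$
\|X\|_{(q,p)}=\begin{cases}\displaystyle\inf_{X=aZb}\|a\|_{2r}\|Z\|_p\|b\|_{2r}&\text{if }q\le p,\\[2mm]
\displaystyle\sup_{a,b\ne0}\|a\|_{2r}^{-1}\|aXb\|_p\|b\|_{2r}^{-1}&\text{if }q\ge p.\end{cases}\tag{1}
$$
Here $a,b$ act on $\mathcal H_1$, and their norms are computed on $\mathcal H_1$. For $q=p$, both expressions equal $\|X\|_p$.

**Definition 2.** Let $\Phi$ be a completely positive (CP) map from a system $Q$ to a system $P$. For $t$ compatible with both $q$ and $p$, set
$$
c_t(\Phi)=\inf_E\ \inf_{X_{EQ}\ge0,\ X\neq0}\frac{\|(\mathrm{id}_E\otimes\Phi)(X)\|_{(t,p)}}{\|X\|_{(t,q)}},\tag{2}
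$$
where $E$ ranges over all reference systems.

#### 1.2.1 Multiplicativity

**Theorem 1.1.** *Let $0<p\le q\le\infty$ with $\frac1p-\frac1q\le1$. For every CP map $\Phi$, the number $c_t(\Phi)$ is the same for all $t$ compatible with $q$ and $p$. Denote it by $\|\Phi\|^+_{\mathrm{cb},\mathrm{co},q\to p}$. Then all CP maps $\Phi,\Psi$ satisfy*
$$
\|\Phi\otimes\Psi\|^+_{\mathrm{cb},\mathrm{co},q\to p}=\|\Phi\|^+_{\mathrm{cb},\mathrm{co},q\to p}\,\|\Psi\|^+_{\mathrm{cb},\mathrm{co},q\to p}.
$$

The inequality "$\ge$" is [9, Theorem 1.6]. The reverse inequality is announced there, with its proof deferred to later work.

#### 1.2.2 Structure of the Quasi-Norms

The independence of $t$ comes from relational consistency [9, Theorem 1.3], which we also prove in full.

**Theorem 1.2.** *Let $q$ and $p$ each be compatible with $t$, and let $\frac1r=|\frac1q-\frac1p|$. Then*
$$
\|X\|_{(q,t)}=\begin{cases}\displaystyle\inf_{X=aZb}\|a\|_{2r}\|Z\|_{(p,t)}\|b\|_{2r}&\text{if }q\le p,\\[2mm]
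\displaystyle\sup_{a,b\ne0}\|a\|_{2r}^{-1}\|aXb\|_{(p,t)}\|b\|_{2r}^{-1}&\text{if }q\ge p.\end{cases}\tag{3}
$$
*One may restrict to $a,b\ge0$, and to $a=b\ge0$ when $X\ge0$.*

The same method gives three further properties in a few lines each.

**Theorem 1.3.** *Let $q,p$ be compatible and $\kappa=\min\{q,p,1\}$.*

1. *The functional $\|\cdot\|_{(q,p)}$ is a quasi-norm, and $\|X+Y\|_{(q,p)}^\kappa\le\|X\|_{(q,p)}^\kappa+\|Y\|_{(q,p)}^\kappa$.*
2. *For an orthonormal basis $\{|i\rangle\}$ of $\mathcal H_1$, one has $\big\|\sum_i|i\rangle\langle i|\otimes X_i\big\|_{(q,p)}=\big\|(\|X_i\|_p)_i\big\|_{\ell_q}$.*
3. *One has $\|X\otimes X'\|_{(q,p)}=\|X\|_{(q,p)}\|X'\|_{(q,p)}$, where on the left the two first systems jointly carry the index $q$.*

Item 1 is [9, Theorem 1.2], and item 2 is the identity in [9, Theorem 1.4]. Super-multiplicativity needs none of the three. Item 3 supplies the reverse inequality in Theorem 1.1.

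### 1.3 Relation to Earlier Work

Li and Xu [10] proved the case $q=1$, $p\in[\frac12,1)$ independently of [9]. Their argument is short, but it starts from a formula specific to $q=1$ and uses the Carlen–Lieb convexity theorem. Baghali Khanian, Leung and Smith [1] give a de Finetti proof for the completely bounded $1\to\alpha$ norm with $\alpha>1$. Sandfuchs and Renner [13] quote, under the label [Koc26], recent results on multi-indexed norms with indices in $[1,\infty]$. We know that work only through their account, and we claim no priority for Theorem 1.3(3) or for the equality in Theorem 1.1.

Several of our ingredients are borrowed.

- Applying one map at a time, with a Minkowski inequality in between, is the scheme of [7], also followed in [9].
- Deducing the independence of $t$ from (3) follows [12, 9]. The elementary manipulations in Lemma 3.1 are close to those in [3, 9].
- Lemma 3.2 is an interpolation estimate of a familiar kind; compare Beigi [2] and Wilde [14]. Products of this shape occur in Rényi conditional mutual informations [4]. We do not claim the estimate as new.
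- For positive operators and outer index $1$, the stationarity equation in Proposition 3.3 is the fixed-point equation of Hayashi and Tomamichel [8]. They used it to prove additivity on product states; see also [6].

Our contribution is to show that Lemma 3.2 turns this stationarity equation into a normal form for all finite compatible indices, and that the two together replace both long parts of the proof in [9].

## 2 Preliminaries

### 2.1 Notation

We write $|X|=(X^*X)^{1/2}$ and $\|X\|_p=(\operatorname{Tr}|X|^p)^{1/p}$, and $\|X\|_\infty$ is the operator norm. Identity factors are omitted from products. A state is *faithful* if it is positive definite. Subscripts on states indicate marginals. When needed, we attach indices to systems, as in $\|X\|_{(E:q,P:p)}$.

Put
$$s(q,p)=\tfrac12\big(\tfrac1q-\tfrac1p\big).$$
Then $s(q,t)=s(q,p)+s(p,t)$, and compatibility means $|s(q,p)|\le\frac12$. In an expression involving $\rho^{-s}$ and $\sigma^{-s}$, the symbol $\operatorname{opt}_{\rho,\sigma}$ denotes the infimum over faithful states on $\mathcal H_1$ if $s\ge0$, and the supremum if $s<0$.

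### 2.2 Standard Tools

We use the following classical facts; see [5, 11] for the matrix inequalities.

- **Hölder's inequality.** If $u,v,w\in(0,\infty]$ and $\frac1u=\frac1v+\frac1w$, then $\|AB\|_u\le\|A\|_v\|B\|_w$.
- **Contractions.** Multiplying a matrix by a contraction does not increase any of its ordered singular values.
- **Three-lines theorem.** If an entire function is bounded on a closed vertical strip and has modulus at most $1$ on its boundary, then it has modulus at most $1$ on the strip.
- **Subadditivity.** If $\kappa=\min\{p,1\}$, then $\|A+B\|_p^\kappa\le\|A\|_p^\kappa+\|B\|_p^\kappa$. This is used only for Theorem 1.3(1).

We also need one derivative. For $M$ invertible, $h$ Hermitian and $m\in\mathbb R$,
$$
\frac{d}{du}\Big|_{u=0}\operatorname{Tr}|e^{uh}M|^m=\frac{d}{du}\Big|_{u=0}\operatorname{Tr}\big(e^{uh}MM^*e^{uh}\big)^{m/2}=m\operatorname{Tr}\big[h\,|M^*|^m\big].\tag{4}
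$$
This follows from the rule $\frac{d}{du}\operatorname{Tr}f(A_u)=\operatorname{Tr}[f'(A_u)\dot A_u]$.

## 3 A Normal Form for 2-Indexed Schatten Quasi-Norms

Throughout this section, $d=\dim\mathcal H_1$ and $D=\dim(\mathcal H_1\otimes\mathcal H_2)$.

### 3.1 Basic Properties

We first collect some direct consequences of Definition 1.

**Lemma 3.1.** *Let $q$ and $p$ each be compatible with $t$, and let $\frac1r=|\frac1q-\frac1p|$.*

1. *If $q\le p$, then $\|aZb\|_{(q,t)}\le\|a\|_{2r}\|Z\|_{(p,t)}\|b\|_{2r}$ for all $a,b$ on $\mathcal H_1$.*
2. *The functional $\|\cdot\|_{(q,t)}$ is absolutely homogeneous and continuous, and $d^{-1}\|X\|_t\le\|X\|_{(q,t)}\le d\|X\|_t$. In particular, its unit sphere is compact.*
3. *With $s=s(q,p)$, the right side of (3) equals $\operatorname{opt}_{\rho,\sigma}\|\rho^{-s}X\sigma^{-s}\|_{(p,t)}$. The restriction $a=b\ge0$ corresponds to $\rho=\sigma$.*

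*Proof.* (1) If $q\le p\le t$, a factorization $Z=cYe$ gives $aZb=(ac)Y(eb)$. Apply Hölder's inequality to $ac$ and $eb$, and take the infimum over factorizations.

If $t\le q\le p$, bound $\|(ca)Z(be)\|_t$ using the definition of $\|Z\|_{(p,t)}$. Apply Hölder's inequality to $ca$ and $be$, and take the supremum over normalized $c,e$.

If $q<t<p$, let $\lambda=s(q,t)/s(q,p)$. Split the polar decompositions as $a=(U|a|^\lambda)|a|^{1-\lambda}$ and $b=|b^*|^{1-\lambda}(|b^*|^\lambda U')$. The first two cases, applied to the outer and the inner factors respectively, give
$$
\|aZb\|_{(q,t)}\le\big(\|a\|_{2r}\|b\|_{2r}\big)^{\lambda}\,\big\||a|^{1-\lambda}Z|b^*|^{1-\lambda}\big\|_t\le\|a\|_{2r}\|b\|_{2r}\|Z\|_{(p,t)}.
$$

Before turning to (2) and (3), we note that the infimum in formula (3) can be restricted to positive definite $a,b$. By item 1 with $q=p$, unitaries on $\mathcal H_1$ preserve $\|\cdot\|_{(p,t)}$ and contractions do not increase it. So we may assume $a,b\ge0$ in $X=aZb$. With $a_\varepsilon=a+\varepsilon\mathbb 1$ and $b_\varepsilon=b+\varepsilon\mathbb 1$, we then have
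$$X=a_\varepsilon\big[(a_\varepsilon^{-1}a)Z(bb_\varepsilon^{-1})\big]b_\varepsilon .$$
The value of $\|\cdot\|_{(p,t)}$ on the bracket is at most $\|Z\|_{(p,t)}$. Now let $\varepsilon\downarrow0$.

(2) Homogeneity is clear. The bounds follow from $\|a\|_\infty\le\|a\|_u$ for $u>0$ and from the choice $a=b=\mathbb 1$. If $q\ge t$, the functional is the maximum of a jointly continuous function over a compact set, so it is continuous.

If $q<t$, the preceding observation with $p=t$ writes it as an infimum of continuous functions of $X$. Hence it is upper semicontinuous. For lower semicontinuity, let $X_n\to X$ and choose asymptotically optimal factorizations $X_n=a_nZ_nb_n$ with normalized $a_n,b_n$. All three factors are bounded, and every subsequential limit is a factorization of $X$.

(3) The case $q=p$ follows from item 1. Otherwise we may restrict to $a,b>0$, by the observation above for the infimum, and by unitary invariance and continuity for the supremum. These approximations preserve the condition $a=b\ge0$. After normalization, $a=\rho^{|s|}$ and $b=\sigma^{|s|}$ for faithful states $\rho,\sigma$. ∎

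Taking $p=t$ in item 3 rewrites Definition 1 as
$$
\|X\|_{(q,t)}=\operatorname*{opt}_{\rho,\sigma}\|\rho^{-s}X\sigma^{-s}\|_t,\qquad s=s(q,t).\tag{5}
$$

Infinite indices will be handled by a limit. For an index $u$, define $u_\varepsilon<\infty$ by $\frac1{u_\varepsilon}=\frac1u+\varepsilon$. Shifting all indices in this way preserves compatibility and every exponent $r$. Since $\|\cdot\|_t\le\|\cdot\|_{t_\varepsilon}\le D^\varepsilon\|\cdot\|_t$, we get
$$
\|X\|_{(q,t)}\le\|X\|_{(q_\varepsilon,t_\varepsilon)}\le D^\varepsilon\|X\|_{(q,t)}.\tag{6}
$$
It therefore suffices to prove Theorems 1.2 and 1.3 for finite indices.

### 3.2 An Inequality for Marginals

The next estimate is where compatibility matters, through the condition $\theta\le\frac12$.

**Lemma 3.2.** *Let $\sigma_{EQ}$ and $\rho_{EP}$ be faithful states, and let $0\le\theta\le\frac12$. Then, with the norm taken on $EPQ$,*
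$$\big\|\sigma_{EQ}^{\theta}\,\sigma_E^{-\theta}\,\rho_{EP}^{\theta}\big\|_{1/\theta}\le1 .$$

*Proof.* Assume $\theta>0$, and put $K(z)=\sigma_{EQ}^z\sigma_E^{-z}\rho_{EP}^z$. By polar decomposition, $K(\theta)=\lambda U\tau^\theta$, where $\lambda=\|K(\theta)\|_{1/\theta}$, $U$ is unitary and $\tau$ is a faithful state. The entire function
$$f(z)=\operatorname{Tr}\big[\tau^{1-z}U^*K(z)\big]$$
is bounded on the strip $0\le\operatorname{Re}z\le\frac12$, and $f(\theta)=\lambda$.

If $\operatorname{Re}z=0$, then $K(z)$ is unitary, so $|f(z)|\le1$. If $\operatorname{Re}z=\frac12$, the Cauchy–Schwarz inequality gives
$$
|f(z)|^2\le\operatorname{Tr}\big[K(z)^*K(z)\big]=\operatorname{Tr}\big[\sigma_E^{-\bar z}\sigma_{EQ}\,\sigma_E^{-z}\rho_{EP}\big]=\operatorname{Tr}\rho_{EP}=1,
$$
where we traced out $Q$ first. The three-lines theorem yields $\lambda\le1$. ∎

### 3.3 The Normal Form

Fix $t<\infty$. To an invertible operator $W$ on $\mathcal H_1\otimes\mathcal H_2$ with $\|W\|_t=1$, associate the faithful states
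$$\omega=|W^*|^t,\qquad\eta=|W|^t,$$
and their marginals $\omega_1,\eta_1$ on $\mathcal H_1$. In analogy with Section 1.1, define
$$W_q=\omega_1^{\,s(q,t)}\,W\,\eta_1^{\,s(q,t)}.$$

**Proposition 3.3.** *Let $q,t<\infty$ be compatible.*

1. *For every such $W$, one has $\|W_q\|_{(q,t)}=1$.*
2. *Every invertible $X$ with $\|X\|_{(q,t)}=1$ equals $W_q$ for some such $W$. If $X>0$, one can take $W>0$.*

*Proof.* Put $s=s(q,t)$. Both claims are trivial for $s=0$, so assume $s\neq0$.

(1) The choice $(\rho,\sigma)=(\omega_1,\eta_1)$ in (5) gives the value $1$. We show that no other choice does better.

The singular values of $V=\omega^sW\eta^s$ are those of $W$ raised to the power $1+2st=t/q$. Thus $\|V\|_q=1$. For faithful $\rho,\sigma$ and $Z=\rho^{-s}W_q\sigma^{-s}$, we have
$$
V=LZR,\qquad L=\omega^s\omega_1^{-s}\rho^s,\qquad R=\sigma^s\eta_1^{-s}\eta^s.\tag{7}
$$
We apply Lemma 3.2 with $\theta=|s|$ and $P$ trivial, followed by Hölder's inequality.

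- If $s>0$, the lemma applies to $L$ and $R^*$. Since $\frac1q=\frac1t+2s$, we get $1=\|LZR\|_q\le\|Z\|_t$.
- If $s<0$, it applies to $(L^{-1})^*$ and $R^{-1}$. Since $\frac1t=\frac1q+2|s|$, we get $\|Z\|_t=\|L^{-1}VR^{-1}\|_t\le1$.

In both cases the optimum in (5) is $1$.

(2) Consider the optimization problem (5). If $X>0$, consider instead its restriction to $\rho=\sigma$. We do not assume that this restriction preserves the optimal value.

*The optimum is attained at faithful states.* Suppose first that $s>0$, and put $Z=\rho^{-s}X\sigma^{-s}$. Both $\rho^{-s}=Z\sigma^sX^{-1}$ and $\sigma^{-s}=X^{-1}\rho^sZ$ have operator norm at most $\|Z\|_t\|X^{-1}\|_\infty$. A minimizing sequence therefore stays in a compact set of faithful pairs.

Now suppose that $s=-\theta<0$. Let $(\rho,\sigma)$ be a maximizer when singular states are allowed, and put
$$Z_\varepsilon=(\rho+\varepsilon\mathbb 1)^\theta X(\sigma+\varepsilon\mathbb 1)^\theta .$$
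The operator $Z_0$ is obtained from $Z_\varepsilon$ by multiplying with contractions, so the singular values of $Z_\varepsilon$ dominate those of $Z_0$. The smallest singular value of $Z_\varepsilon$ is at least $\varepsilon^{2\theta}/\|X^{-1}\|_\infty$. If $\rho$ or $\sigma$ were singular, the smallest singular value of $Z_0$ would vanish, and so
$$
\|Z_0\|_t^t+\|X^{-1}\|_\infty^{-t}\,\varepsilon^{2\theta t}\le\|Z_\varepsilon\|_t^t\le(1+d\varepsilon)^{2\theta t}\|Z_0\|_t^t=\|Z_0\|_t^t+O(\varepsilon).
$$
The second inequality holds by maximality. As $2\theta t=1-t/q<1$, this is impossible for small $\varepsilon>0$.

*The optimizers are the marginals.* Let $(\rho,\sigma)$ be an optimal faithful pair. Write $\rho^{-s}X\sigma^{-s}=\lambda W$ with $\lambda>0$ and $\|W\|_t=1$. For invertible $a,b$ on $\mathcal H_1$, define
$$
G(a,b)=\log\|aXb\|_t+s\log\operatorname{Tr}|a|^{-1/s}+s\log\operatorname{Tr}|b|^{-1/s}.
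$$
This function is unchanged by rescaling $a$ or $b$, and by $(a,b)\mapsto(Ua,bU')$ for unitaries $U,U'$. On $(-s)$-th powers of states it is the logarithm of the objective in (5). By polar decomposition, $(a,b)=(\rho^{-s},\sigma^{-s})$ is therefore an extremum of $G$ over all invertible pairs. In the restricted problem it is an extremum over pairs with $b=a^*$.

For Hermitian $h$ on $\mathcal H_1$, formula (4) and its adjoint version give, at this point,
$$
\frac{d}{du}\Big|_{u=0}G(e^{uh}a,b)=\operatorname{Tr}[h(\omega_1-\rho)],\qquad
\frac{d}{du}\Big|_{u=0}G(a,be^{uh})=\operatorname{Tr}[h(\eta_1-\sigma)].
$$
In the unrestricted problem both derivatives vanish. In the restricted problem their sum vanishes, and they are equal because $W>0$ and $\rho=\sigma$. In either case $\rho=\omega_1$ and $\sigma=\eta_1$. Hence $X=\lambda W_q$, and item 1 gives $\lambda=1$. ∎

### 3.4 Relational Consistency

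All orderings of the three indices can now be treated at once.

*Proof of Theorem 1.2.* By (6), we may assume that the indices are finite. Lemma 3.1(1) gives "$\le$" in the first line of (3) and "$\ge$" in the second. By homogeneity, it remains to find, for each $X$ with $\|X\|_{(q,t)}=1$, operators $a,b\ge0$ and $Z$ such that
$$
\|a\|_{2r}=\|b\|_{2r}=\|Z\|_{(p,t)}=1,\qquad
\begin{cases}X=aZb&\text{if }q\le p,\\ Z=aXb&\text{if }q\ge p,\end{cases}\tag{8}
$$
with $a=b$ if $X\ge0$.

If $X$ is invertible, write $X=W_q$ and take
$$Z=W_p,\qquad a=\omega_1^{1/2r},\qquad b=\eta_1^{1/2r}.$$
Then (8) follows from Proposition 3.3(1) and the identity $W_q=\omega_1^{s(q,p)}W_p\,\eta_1^{s(q,p)}$. If $X>0$, we can take $W>0$, which gives $a=b$.

A general $X$ is a limit of invertible elements of the unit sphere, which can be chosen positive definite if $X\ge0$. By Lemma 3.1(2), the corresponding triples $(a,b,Z)$ lie in a compact set. Any limit point satisfies (8). ∎

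Combined with Lemma 3.1(3), this gives the form used in Section 4. If $X\ge0$ and $q,p$ are each compatible with $t$, then
$$
\|X\|_{(q,t)}=\operatorname*{opt}_\rho\|\rho^{-s}X\rho^{-s}\|_{(p,t)},\qquad s=s(q,p).\tag{9}
$$

### 3.5 Sums, Blocks and Tensor Products

*Proof of Theorem 1.3.* By (6), assume $q,p<\infty$. We use Proposition 3.3 with $t=p$. By continuity and homogeneity, it suffices to treat invertible, normalized operators.

(1) Homogeneity and definiteness are contained in Lemma 3.1(2). If $q\ge p$, then $\|\cdot\|_{(q,p)}^\kappa$ is by definition a supremum of subadditive functions.

If $q<p$, put $s=s(q,p)$ and assume $X+Y=W_q$. Set $A=\omega^s\omega_1^{-s}$ and $B=\eta_1^{-s}\eta^s$. For any operator $T$, and with $L,R$ as in (7), Lemma 3.2 and Hölder's inequality give
$$\|ATB\|_q=\|L(\rho^{-s}T\sigma^{-s})R\|_q\le\|\rho^{-s}T\sigma^{-s}\|_p .$$
Thus $\|ATB\|_q\le\|T\|_{(q,p)}$. Since $A(X+Y)B=V$, we obtain
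$$1=\|V\|_q^\kappa\le\|AXB\|_q^\kappa+\|AYB\|_q^\kappa\le\|X\|_{(q,p)}^\kappa+\|Y\|_{(q,p)}^\kappa .$$

(2) Let $x_i=\|X_i\|_p$, normalized so that $\sum_ix_i^q=1$. The operator $W=\sum_i|i\rangle\langle i|\otimes x_i^{q/p-1}X_i$ has $\|W\|_p=1$ and $\omega_1=\eta_1=\sum_ix_i^q|i\rangle\langle i|$. Hence $\sum_i|i\rangle\langle i|\otimes X_i=W_q$, which has quasi-norm $1$.

(3) If $X=W_q$ and $X'=W'_q$, then $X\otimes X'=(W\otimes W')_q$, which has quasi-norm $1$. ∎

## 4 Application to Completely Positive Maps

Fix $0<p\le q\le\infty$ with $\frac1p-\frac1q\le1$, and put
$$\theta=s(p,q)\in[0,\tfrac12],\qquad\text{so that}\qquad\tfrac1p=\theta+\tfrac1q+\theta .$$
Identity maps are omitted from the notation.

### 4.1 Independence of the Reference Index

**Lemma 4.1.** *If $t$ and $u$ are each compatible with both $q$ and $p$, then $c_u(\Phi)=c_t(\Phi)$ for every CP map $\Phi$.*

*Proof.* Let $X_{EQ}\ge0$ and $s=s(u,t)$. The map $\Phi$ commutes with multiplication by operators on $E$. Applying (9) to the output and then to the input gives
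$$
\|\Phi(X)\|_{(u,p)}=\operatorname*{opt}_{\rho_E}\|\Phi(\rho^{-s}X\rho^{-s})\|_{(t,p)}
\ge c_t(\Phi)\operatorname*{opt}_{\rho_E}\|\rho^{-s}X\rho^{-s}\|_{(t,q)}=c_t(\Phi)\|X\|_{(u,q)}.
$$
So $c_u(\Phi)\ge c_t(\Phi)$. Now exchange $t$ and $u$. ∎

### 4.2 The Minkowski Inequality

**Lemma 4.2.** *For every operator $Y$ on $EPQ$ and all faithful states $\sigma,\tau$ on $EQ$,*
$$\|\sigma_{EQ}^\theta\,Y\,\tau_{EQ}^\theta\|_p\le\|\sigma_E^\theta\,Y\,\tau_E^\theta\|_{(EP:p,\,Q:q)}.$$

*Proof.* For faithful states $\rho,\pi$ on $EP$,
$$
\sigma_{EQ}^\theta Y\tau_{EQ}^\theta=\big(\sigma_{EQ}^\theta\sigma_E^{-\theta}\rho^\theta\big)\,\big(\rho^{-\theta}\sigma_E^\theta Y\tau_E^\theta\pi^{-\theta}\big)\,\big(\tau_{EQ}^\theta\tau_E^{-\theta}\pi^\theta\big)^* .
$$
By Lemma 3.2, the outer factors have $\frac1\theta$-norm at most $1$. Apply Hölder's inequality, and take the infimum over $\rho,\pi$ using (5). ∎

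Taking the supremum over $\sigma,\tau$ recovers the three-indexed Minkowski inequality of [9, Theorem 1.5].

### 4.3 Multiplicativity of Completely Bounded Co-Quasi-Norms

*Proof of Theorem 1.1.* The first assertion is Lemma 4.1. In particular $c_p=c_q$, since $p$ and $q$ are both admissible values of $t$.

Let $\Phi:Q_1\to P_1$ and $\Psi:Q_2\to P_2$ be CP, and let $X\ge0$ act on $EQ_1Q_2$. Put $Y=\Phi(X)\ge0$ on $EP_1Q_2$ and $Z=\Psi(Y)$ on $EP_1P_2$. For every faithful state $\sigma$ on $EQ_2$,
$$
\begin{aligned}
c_p(\Psi)\,\|\sigma_{EQ_2}^\theta Y\sigma_{EQ_2}^\theta\|_p
&\le c_p(\Psi)\,\|\sigma_E^\theta Y\sigma_E^\theta\|_{(EP_1:p,\,Q_2:q)}\\
&\le\|\sigma_E^\theta Z\sigma_E^\theta\|_p\\
&\le\|Z\|_{(E:q,\,P_1P_2:p)}.
\end{aligned}
$$
The first step is Lemma 4.2. The second is the definition of $c_p(\Psi)$ with reference system $EP_1$. The third is (5).

By (9), the supremum of $\|\sigma_{EQ_2}^\theta Y\sigma_{EQ_2}^\theta\|_p$ over $\sigma$ equals $\|Y\|_{(EQ_2:q,\,P_1:p)}$. This is at least $c_q(\Phi)\|X\|_q$, by the definition of $c_q(\Phi)$ with reference system $EQ_2$. Therefore
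$$c_q(\Phi\otimes\Psi)\ge c_q(\Phi)\,c_p(\Psi)=c_q(\Phi)\,c_q(\Psi).$$

For the reverse inequality, restrict (2) to $E=E_1E_2$ and product inputs $X_{E_1Q_1}\otimes X'_{E_2Q_2}$. The ratio factorizes by Theorem 1.3(3). Minimizing each factor gives $c_q(\Phi\otimes\Psi)\le c_q(\Phi)\,c_q(\Psi)$. ∎

## 5 Summary and Outlook

We have derived the super-multiplicativity theorem of [9], together with the structural results needed to state it, from one inequality for marginals. With one system trivial, Lemma 3.2 certifies the optimizers in the definition of the quasi-norms. With all three systems present, it gives the Minkowski inequality.

As in [9], the setting is finite dimensional. We used this for compactness, for approximation by invertible operators, and in the bound (6). An extension to separable Hilbert spaces would need an approximation argument or another way to obtain the normal form. It would also be interesting to know whether letting the exponent in $W_q$ become complex helps with the interpolation conjecture of [9], which we have not addressed.

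## References

[1] Z. Baghali Khanian, D. Leung and G. Smith. From permutation symmetry to communication bounds and additivity. arXiv:2610.02176, 2026.

[2] S. Beigi. Sandwiched Rényi divergence satisfies data processing inequality. *J. Math. Phys.* 54, 122202, 2013.

[3] S. Beigi and M. M. Goodarzi. Operator-valued Schatten spaces and quantum entropies. arXiv:2207.06693, 2022.

[4] M. Berta, K. P. Seshadreesan and M. M. Wilde. Rényi generalizations of the conditional quantum mutual information. *J. Math. Phys.* 56, 022205, 2015.

[5] R. Bhatia. *Matrix Analysis*. Springer, 1997.

[6] L. Burri. Doubly minimized Petz and sandwiched Rényi mutual information: Properties. arXiv:2406.01699, 2024.

[7] I. Devetak, M. Junge, C. King and M. B. Ruskai. Multiplicativity of completely bounded $p$-norms implies a new additivity result. *Commun. Math. Phys.* 266, 37–63, 2006.

[8] M. Hayashi and M. Tomamichel. Correlation detection and an operational interpretation of the Rényi mutual information. *J. Math. Phys.* 57, 102201, 2016. arXiv:1408.6894.

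[9] J. Kochanowski, O. Fawzi and C. Rouzé. Two-indexed Schatten quasi-norms with applications to quantum information theory. arXiv preprint, April 2026.

[10] K. Li and Q. Xu. Completely bounded quasi-norms, their multiplicativity, and new additivity results of quantum channels. arXiv:2603.16722, 2026.

[11] C. A. McCarthy. $c_p$. *Israel J. Math.* 5, 249–271, 1967.

[12] G. Pisier. Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps. *Astérisque* 247, 1998.

[13] M. Sandfuchs and R. Renner. Device-independent quantum key distribution secure against memory effects. arXiv:2612.45487, 2026.

[14] M. M. Wilde. Recoverability in quantum information theory. *Proc. R. Soc. A* 471, 20150338, 2015.

[15] H. Zhang. From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture. *Adv. Math.* 365, 107053, 2020.
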